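\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{\noindent Proof:}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\def\bR{\mathbb R}\def\bN{\mathbb N}\def\bE{\mathbb E}\def\bP{\mathbb P}
\def\bx{{\bf x}}\def\bz{{\bf z}}
\def\cB{{\cal B}}\def\cE{{\cal E}}\def\cM{{\cal M}}\def\cR{{\cal R}}
\def\cU{{\cal U}}\def\cV{{\cal V}}
\newcommand{\vc}{\boldsymbol{c}}

\title{Representer Theorems at Random Points and the Learning Rate of $\ell^1$-Regularization for Arbitrary Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypothesis error of $\ell^1$-regularized least square regression can be discarded under the linear representer theorem, which fails for standard multivariate kernels. For every bounded kernel and every input distribution, we determine the exponent with which kernel expansions of bounded $\ell^1$ norm at random points approximate the unit ball of the associated Banach space. It equals a deterministic index of the kernel and the distribution. The best learning exponent of such expansions is the smaller of this index and the minimax exponent, and $\ell^1$-regularization attains it. Lower bounds for the index pass to tensor products. For the kernel $e^{-\|s-t\|_1}$ this gives the optimal rate $m^{-4/5}$, up to logarithms, in every dimension. The main tool is a sampling inequality. It also shows that, up to an arbitrarily small power of the sample size, random points discretize the uniform norm of a finite-dimensional space exactly when the space satisfies a Remez inequality.

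\vspace*{0.2cm}
\noindent{\bf Keywords}: reproducing kernel Banach spaces, representer theorems, hypothesis error, learning rate, sampling inequalities, tensor product kernels
\end{abstract}

\section{Introduction}

Song and Zhang \cite{SZ} showed that a reproducing kernel Banach space (RKBS) with the $\ell^1$ norm removes the hypothesis error from the analysis of $\ell^1$-regularization, provided that it satisfies the linear representer theorem. The aim of this paper is to find out how large that error is for an arbitrary kernel, and what learning rate results.

Let $X$ be a separable metric space and let $K$ be a Borel function on $X\times X$ with $|K|\le1$. It need not be continuous, symmetric or positive-definite. Given a sample $\bz=\{(x_j,y_j):j\in\bN_m\}$, where $\bN_m:=\{1,\ldots,m\}$, put $K^\bx(\cdot)\vc:=\sum_{j=1}^mc_jK(x_j,\cdot)$ and $\cE_\bz(f):=\frac1m\sum_{j=1}^m(f(x_j)-y_j)^2$. The scheme under study is
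\begin{equation}\label{scheme}
\min_{\vc\in\bR^m}\ \cE_\bz(K^\bx(\cdot)\vc)+\lambda\|\vc\|_1 .
\end{equation}
We write $\vc_{\bz,\lambda}$ for a minimizer and $f_{\bz,\lambda}:=K^\bx(\cdot)\vc_{\bz,\lambda}$. The sample is drawn independently from a probability measure $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. If $\cE(f):=\int(f(x)-y)^2d\rho$ and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$, then $\cE(f)-\cE(f_\rho)=\|f-f_\rho\|_\rho^2$.

The space of \cite{SZ} and its unit ball are
$$
\cB:=\Bigl\{f_\mu:=\int_XK(t,\cdot)d\mu(t):\mu\in\cM(X)\Bigr\},\qquad \cU:=\{f_\mu:\|\mu\|\le1\},
$$
where $\cM(X)$ is the space of finite signed Borel measures with the total variation norm. Functions in $\cB$ may use all centers $t\in X$, while (\ref{scheme}) uses only the sampling points. The hypothesis error is the price of this restriction. Put $K[\bx]:=(K(x_k,x_j))_{j,k}$ and $K_\bx(t):=(K(t,x_j))_j$. By \cite{SZH,SZ}, there is no price if, for all pairwise distinct points, $K[\bx]$ is nonsingular and
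\begin{equation}\label{lebesgue}
\|K[\bx]^{-1}K_\bx(t)\|_1\le\beta\quad\mbox{for all }t\in X
\end{equation}
with $\beta=1$. This is true for the exponential and Brownian bridge kernels on an interval. It fails for the Gaussian kernel, and for $e^{-\|s-t\|_1}$ in two or more variables \cite{LSZ}. Other analyses bound the hypothesis error through the smoothness of $K$ and the gaps in the sample \cite{XZ,SFZ}, compare (\ref{scheme}) with a Hilbert space scheme \cite{GS}, or, for indicator kernels, assume that $\mu$ has bounded densities \cite{MGLR}. These approaches give sufficient conditions only.

We measure the price of the restriction by the random quantity
\begin{equation}\label{Delta}
\Delta(\bx,\Lambda):=\sup_{g\in\cU}\ \min_{\|\vc\|_1\le\Lambda}\|g-K^\bx(\cdot)\vc\|_\rho ,
\end{equation}
and compare it with a deterministic one. For $N,A\ge1$, let $\cV(N,A)$ be the set of Borel functions $\varphi$ with $\int|\varphi|d\rho_X\le A$ and $|\varphi|\le AN$. With $L_K\varphi:=\int K(t,\cdot)\varphi(t)d\rho_X(t)$, define
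\begin{align}
\omega(N,A)&:=\sup_{t\in X}\ \inf_{\varphi\in\cV(N,A)}\|K(t,\cdot)-L_K\varphi\|_\rho,\label{omega}\\
\gamma_K&:=\sup\{\gamma\ge0:\ \omega(N,A)^2=O(N^{-\gamma})\mbox{ for some }A\ge1\}.\label{index}
\end{align}
We call $\gamma_K$ the {\it representer index} of $K$ with respect to $\rho_X$.

Our first main result, Theorem \ref{representer}, says that $\gamma_K$ is the exact exponent of $\Delta^2$. On the one hand, $\bE\Delta(\bx,\Lambda)\ge\omega(m,\Lambda)$. On the other hand, for all $A\ge1$ and $\delta\in(0,1)$ there is a constant $\Lambda$, independent of $X$, $K$ and $\rho_X$, such that with high probability
$$
\Delta(\bx,\Lambda)\le\Lambda\,\omega(m^{1-\delta},A).
$$
Our second main result, Theorem \ref{main}, concerns learning. Let $\theta_K$ be the minimax exponent for $f_\rho\in\cU$. Among all estimators $K^\bx(\cdot)\vc$ with bounded $\|\vc\|_1$, the best exponent is exactly
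$$
\min\{\theta_K,\gamma_K\},
$$
and the scheme (\ref{scheme}) attains it.

In particular, the scheme has the minimax exponent whenever $\gamma_K\ge1$. We show that this follows from (\ref{lebesgue}) with any $\beta$ and for any $\rho_X$. It holds for all scale mixtures of Gaussians on a cube. Unlike the linear representer theorem, it is preserved by tensor products. In all these cases the exponent is at least $2/3$. For comparison, the exponent in \cite{SZ} is less than $1/3$ and needs positive-definiteness, a Lipschitz condition and a covering condition. For $e^{-\|s-t\|_1}$ on $[0,1]^d$, with an input density bounded above and below, we obtain the rate $m^{-4/5}(\log m)^{(4d-3)/5}$. No linear estimator does better than $m^{-3/4}$ there.

The closest earlier result on random points is due to Dai and Prymak \cite{DP}. They discretize the uniform norm of hyperbolic cross polynomials of level $N$ with $O(N^{1+\varepsilon})$ points, and treat random points through sums of spaces associated with commuting partitions. Our sampling inequality assumes no such structure. General results on $\varepsilon$-nets and random convex hulls \cite{HW,HLO} would require about $nN$ points in dimension $n$, where we require $N^{1+\varepsilon}$. Our proof corrects a sampling error repeatedly with fresh batches of points, an idea taken from the golfing scheme of Gross \cite{Gross}. The treatment of the sampling error adapts known ideas for fixed designs to a random design with a sample-dependent dictionary. These are the projection argument of \cite{DHL} and the comparison of minimax risks with Kolmogorov widths in \cite{LZhang}. The exponent $4/5$ was obtained in \cite{KFG} for products of hinge functions with knots on a full product grid.

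Section 2 proves the sampling inequality. Section 3 derives the representer theorem and estimates the index in examples. Section 4 contains the error analysis.

\section{A Sampling Inequality at Random Points}

In this section we bound a function everywhere by its values at the sampling points. The symbol $\|u\|_\infty$ denotes the supremum of $|u|$ over all of $X$. A Borel function $V$ on $X\times X$ is called an {\it $(N,A)$-smoother} if $V(t,\cdot)\in\cV(N,A)$ for all $t$. We put $Vu(t):=\int V(t,x)u(x)d\rho_X(x)$. Note that $\|V(t,\cdot)\|_\rho^2\le A^2N$.

\begin{thm}\label{sampling}
Let $V$ be an $(N,A)$-smoother, $k\in\bN_m$, $b:=\lfloor m/k\rfloor$ and $\Lambda:=2(3A)^{k+1}$. Outside an event of probability at most
\begin{equation}\label{failure}
4AkNe^{-b/(3N)}+64A^5N^2(A^2N/b)^k,
\end{equation}
every bounded Borel function $u$ on $X$ satisfies
\begin{equation}\label{samplingineq}
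\|u\|_\infty\le\Lambda\Bigl(\max_{j\in\bN_m}|u(x_j)|+\|u-Vu\|_\infty\Bigr).
\end{equation}
If $\delta\in(0,1)$, $q\ge1$, $N=m^{1-\delta}$ and $k=\lceil(q+3)/\delta\rceil$, then (\ref{failure}) is at most $m^{-q}$ for all $m\ge m_0(A,\delta,q)$.
\end{thm}
\begin{proof}
Denote the expression in parentheses in (\ref{samplingineq}) by $[u]$. Let $\rho_1,\ldots,\rho_k$ be the empirical measures of $k$ disjoint batches of $b$ sampling points.

We first fix $t\in X$. Starting from the point mass $\nu_0:=\delta_t$, define
$$
r_i:=\int_XV(s,\cdot)d\nu_i(s)\quad(0\le i\le k),\qquad d\nu_i:=r_{i-1}\,d(\rho_X-\rho_i)\quad(1\le i\le k).
$$
Both $\nu_i$ and $r_i$ depend only on the first $i$ batches. By Fubini's theorem,
$$
\int Vu\,d\nu_{i-1}=\int ur_{i-1}d\rho_X=\int ur_{i-1}d\rho_i+\int u\,d\nu_i .
$$
Using this identity repeatedly, we get
\begin{equation}\label{telescope}
u(t)=\sum_{i=0}^k\int(u-Vu)d\nu_i+\sum_{i=1}^k\int ur_{i-1}d\rho_i+\int ur_kd\rho_X .
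\end{equation}
Call $t$ {\it good} for the sample if
\begin{equation}\label{good}
\int|r_{i-1}|d\rho_i\le2A(3A)^{i-1}\ \mbox{ for all }i\in\bN_k,\qquad\mbox{and}\qquad\|r_k\|_\rho\le\frac1{4A}.
\end{equation}
These conditions are jointly measurable in $t$ and $\bx$.

Suppose that $\|\nu_{i-1}\|\le(3A)^{i-1}$, as is the case for $i=1$. Then $r_{i-1}\in\cV(N,A(3A)^{i-1})$. Conditionally on the earlier batches, the variables $|r_{i-1}(x_j)|/(AN(3A)^{i-1})$ of the $i$th batch are independent, lie in $[0,1]$ and have mean at most $1/N$. By Chernoff's bound, the $i$th inequality in (\ref{good}) fails with probability at most $e^{-b/(3N)}$. When it holds, $\|\nu_i\|\le(A+2A)(3A)^{i-1}=(3A)^i$, and the induction continues.

Conditionally on the earlier batches, $-r_i$ is the centered average of the $b$ independent elements $r_{i-1}(x_j)V(x_j,\cdot)$ of $L^2_{\rho_X}$. Hence $\bE\|r_i\|_\rho^2\le(A^2N/b)\,\bE\|r_{i-1}\|_\rho^2$, and $\|r_0\|_\rho^2\le A^2N$. By Markov's inequality, $t$ fails to be good with probability at most
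$$
p:=ke^{-b/(3N)}+16A^4N(A^2N/b)^k.
$$
If $t$ is good, then (\ref{telescope}) and $\sum_{i=0}^k(3A)^i\le\frac32(3A)^k$ give, for all $u$ at once,
\begin{equation}\label{atgood}
|u(t)|\le\tfrac32(3A)^k[u]+\frac{\|u\|_\infty}{4A}.
\end{equation}

We now pass from good points to all points by applying $V$ once more. By Fubini's theorem and Markov's inequality, outside an event of probability at most $4ANp$, which is (\ref{failure}), the points that are not good form a set of $\rho_X$-measure at most $1/(4AN)$. We use $|V|\le AN$ on this set and (\ref{atgood}) on its complement. For every $t\in X$,
$$
|u(t)|\le[u]+\int|V(t,s)||u(s)|d\rho_X(s)\le[u]+\tfrac12(3A)^{k+1}[u]+\tfrac14\|u\|_\infty+\tfrac14\|u\|_\infty .
$$
Taking the supremum over $t$ proves (\ref{samplingineq}). With the stated choice of $N$ and $k$, the quantity (\ref{failure}) is $O(m^{2-k\delta})=O(m^{-q-1})$.
\end{proof}

The theorem has a consequence that involves no kernel. A space $F$ of bounded Borel functions satisfies the {\it Remez inequality with parameters $(N,A)$} if $\|u\|_\infty\le A\sup_{x\notin S}|u(x)|$ for all $u\in F$ and all Borel sets $S$ with $\rho_X(S)\le1/N$. Discretization of the uniform norm is known to imply inequalities of this kind; see \cite{TT}. We obtain a converse.

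\begin{cor}\label{remez}
Let $F$ be finite-dimensional, and let $\delta,q,m_0,\Lambda$ be as in the last assertion of Theorem \ref{sampling}. If $m\ge m_0$ and $F$ satisfies the Remez inequality with parameters $(m^{1-\delta},A)$, then with confidence $1-m^{-q}$,
\begin{equation}\label{norming}
\|u\|_\infty\le2\Lambda\max_{j\in\bN_m}|u(x_j)|\quad\mbox{for all }u\in F.
\end{equation}
Conversely, if (\ref{norming}) holds for some $m$ and $\Lambda$ with probability at least $1/2$, then $F$ satisfies the Remez inequality with parameters $(3m,2\Lambda)$.
\end{cor}
\begin{proof}
Put $N:=m^{1-\delta}$. Let $u\in F$ and $0<a<\|u\|_\infty/A$. The set $S:=\{|u|>a\}$ has measure greater than $1/N$. Thus $\varphi:=A\,{\rm sgn}(u)\chi_S/\rho_X(S)$ belongs to $\cV(N,A)$, and $\int u\varphi\,d\rho_X\ge Aa$. By the separation theorem, every point evaluation lies in the closure of the image of the convex set $\cV(N,A)$ in $F^*$. Choose a sequence in $\cV(N,A)$ whose image is dense in this closure. Let $V(t,\cdot)$ be its first member within distance $1/(2\Lambda)$ of the evaluation at $t$. Then $V$ is a smoother with $\|u-Vu\|_\infty\le\|u\|_\infty/(2\Lambda)$ on $F$, and (\ref{samplingineq}) gives (\ref{norming}).

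For the converse, a set of measure at most $1/(3m)$ is missed by the sample with probability at least $2/3$. It is therefore missed by some sample satisfying (\ref{norming}).
\end{proof}

The next example shows that the loss of a power $m^\delta$ cannot be avoided, and that $\Lambda$ must grow exponentially in $1/\delta$.

\begin{prop}\label{sharp}
For every sufficiently large integer $N$ there are $X$, $\rho_X$ and an $(N,5)$-smoother with the following property. If $m\ge N$ and $k:=\lfloor\log N/(4\log(3m/N))\rfloor\ge1$, then with probability at least $1/2$, inequality (\ref{samplingineq}) fails for every $\Lambda<2^k/12$.
\end{prop}
\begin{proof}
Take the uniform measure on $X:=\bN_N^3$ and $V(t,x):=N\cdot\#\{i:t^{(i)}=x^{(i)}\}-2$. This is an $(N,5)$-smoother, and $Vu=u$ for every function of the form $u(x)=\sum_{i=1}^3g(i,x^{(i)})$. Regard the $3N$ pairs $(i,a)$ as vertices and each sampling point as an edge containing three vertices. Let $B_l$ be the set of vertices within distance $l$ of $(1,1)$, with $B_{-1}:=\emptyset$, and put $D:=m/N$.

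The expected number of paths from $(1,1)$ along $l$ distinct edges is at most $(2D)^l$. So $\bE|B_k|\le(3D)^k\le N^{1/4}$, and $|B_k|\le4N^{1/4}$ with probability at least $3/4$. For $0\le l<k$, condition on the edges that meet $B_{l-1}$. They determine $B_l$, and the other edges are uniform among the triples avoiding $B_{l-1}$. If $|B_l|\le4N^{1/4}$, the probability that one of the other edges contains two vertices of $B_l$ is at most $m(2|B_l|/N)^2\le64DN^{-1/2}$. Since $kD\le N^{1/4}$, with probability at least $\frac34-64N^{-1/4}\ge\frac12$ there is no such edge for any $l<k$.

In that case, an edge whose nearest vertex is at distance $l<k$ has its two other vertices at distance $l+1$. Let $g:=(-1/2)^l$ at distance $l\le k$ and $g:=0$ elsewhere. Then $u$ vanishes on these edges, and $|u|\le3\cdot2^{-k}$ on all other edges. But $u(1,1,1)-u(2,1,1)\ge1/2$, so $\|u\|_\infty\ge1/4$.
\end{proof}

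\section{The Approximate Representer Theorem in RKBS by Borel Measures}

We say that $\cB$ satisfies the {\it approximate linear representer theorem of order $\gamma>0$} if $\bE\Delta(\bx,\Lambda)^2=O(m^{-\gamma})$ for some constant $\Lambda\ge1$. In this section we characterize this property and then verify it for several classes of kernels. Note that $\Delta\le1$, as one may take $\vc=0$ in (\ref{Delta}), and that $\omega$ is nonincreasing in both arguments.

For every $\varepsilon>\omega(N,A)$ there is an $(N,A)$-smoother $V$ such that
\begin{equation}\label{selection}
\|K(t,\cdot)-L_KV(t,\cdot)\|_\rho\le\varepsilon\quad\mbox{for all }t\in X.
\end{equation}
Indeed, $L^2_{\rho_X}$ is separable, so some sequence in $\cV(N,A)$ has dense image in $L_K\cV(N,A)$. We let $V(t,\cdot)$ be the first member of the sequence that satisfies (\ref{selection}).

\begin{lem}\label{averaging}
For all $m\in\bN$ and $\Lambda\ge1$,
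$$
\omega(m,\Lambda)\le\sup_{t\in X}\bE\min_{\|\vc\|_1\le\Lambda}\|K(t,\cdot)-K^\bx(\cdot)\vc\|_\rho .
$$
\end{lem}
\begin{proof}
Fix $t$ and $\eta>0$. Selecting from a countable dense subset of the $\ell^1$ ball, we find a Borel map $\bx\mapsto\vc(\bx)$ with $\|\vc(\bx)\|_1\le\Lambda$ that attains the minimum up to $\eta$. Put
$$
\varphi(s):=\sum_{j=1}^m\bE\,c_j(x_1,\ldots,x_{j-1},s,x_{j+1},\ldots,x_m).
$$
Then $|\varphi|\le m\Lambda$, $\int|\varphi|d\rho_X\le\bE\|\vc(\bx)\|_1\le\Lambda$, and $L_K\varphi=\bE K^\bx(\cdot)\vc(\bx)$. Apply Jensen's inequality and let $\eta\to0$.
\end{proof}

\begin{thm}\label{representer}
For all $m$ and $\Lambda\ge1$ we have $\bE\Delta(\bx,\Lambda)\ge\omega(m,\Lambda)$. For all $A,q\ge1$ and $\delta\in(0,1)$ there are $\Lambda$ and $m_0$, depending only on $A,q,\delta$, such that for $m\ge m_0$, with confidence $1-m^{-q}$,
\begin{equation}\label{upperDelta}
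\Delta(\bx,\Lambda)\le\Lambda\,\omega(m^{1-\delta},A).
\end{equation}
Consequently, $\cB$ satisfies the approximate linear representer theorem of every order $\gamma<\gamma_K$ and of no order $\gamma>\gamma_K$.
\end{thm}
\begin{proof}
The lower bound follows from Lemma \ref{averaging}. For $h\in L^2_{\rho_X}$ put $u_h(t):=\int K(t,x)h(x)d\rho_X(x)$. The support function of $\cU$ at $h$ is $\|u_h\|_\infty$. That of $\{K^\bx(\cdot)\vc:\|\vc\|_1\le\Lambda\}$ is $\Lambda\max_j|u_h(x_j)|$. By the dual formula for the distance to a convex set,
$$
\Delta(\bx,\Lambda)=\sup_{\|h\|_\rho\le1}\Bigl(\|u_h\|_\infty-\Lambda\max_{j\in\bN_m}|u_h(x_j)|\Bigr).
$$
A countable dense set of $h$ suffices here, so $\Delta$ is measurable.

Let $\varepsilon>\omega(m^{1-\delta},A)$ and take $V$ as in (\ref{selection}). Then $\|u_h-Vu_h\|_\infty\le\varepsilon\|h\|_\rho$. Theorem \ref{sampling} gives $\bP(\Delta(\bx,\Lambda)>\Lambda\varepsilon)\le m^{-q}$, with $\Lambda$ and $m_0$ independent of $\varepsilon$. Letting $\varepsilon$ decrease to $\omega(m^{1-\delta},A)$ proves (\ref{upperDelta}).

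If $\gamma<\gamma_K$, choose $\gamma'>\gamma$ and $A$ with $\omega(N,A)^2=O(N^{-\gamma'})$, and use (\ref{upperDelta}) with $\gamma'(1-\delta)=\gamma$ and $q\ge\gamma$. Conversely, if the property holds with order $\gamma$, the lower bound gives $\gamma_K\ge\gamma$.
\end{proof}

We turn to estimates of the index, beginning with the condition of \cite{SZH,SZ}.

\begin{prop}\label{admissible}
Suppose that for all pairwise distinct points $K[\bx]$ is nonsingular and (\ref{lebesgue}) holds. Then for every $\rho_X$ we have $\omega(N,\beta)^2\le\beta^2(1+\beta)^2/N$. In particular, $\gamma_K\ge1$.
\end{prop}
\begin{proof}
For a finite set $S\subseteq X$, let $P_Sf$ be the function in ${\rm span}\{K(s,\cdot):s\in S\}$ that agrees with $f$ on $S$. Fix $g=K(t,\cdot)$ and write $P_Sg=\sum_{s\in S}c_sK(s,\cdot)$, so that $\sum_s|c_s|\le\beta$. Let $s\in S$ and $S':=S\setminus\{s\}$. Since $P_{S'}P_S=P_{S'}$,
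$$
|(g-P_{S'}g)(s)|=|c_s|\,\bigl|(K(s,\cdot)-P_{S'}K(s,\cdot))(s)\bigr|\le(1+\beta)|c_s|.
$$
Draw $m+1$ independent points, and predict $g$ at each of them by interpolation on the other $m$. A repeated point has error zero. By the above bound, the squared errors sum to at most $\beta^2(1+\beta)^2$. By exchangeability, $\bE\|g-P_\bx g\|_\rho^2\le\beta^2(1+\beta)^2/(m+1)$. Now apply Lemma \ref{averaging} with $m=\lfloor N\rfloor$.
\end{proof}

The next proof is Smolyak's construction \cite{Smolyak} with a bounded number of levels; compare the norming sets in \cite{DP}.

\begin{prop}\label{tensor}
For $i\in\bN_d$, let $K_i$ be a kernel on $X_i$ with index $\gamma_i$ with respect to a probability measure $\pi_i$. Let $K(s,t):=\prod_iK_i(s_i,t_i)$. Suppose that $\rho_X$ has a density $p$ with respect to $\pi_1\otimes\cdots\otimes\pi_d$ such that $1/a\le p\le a$ for some constant $a$. Then $\gamma_K\ge\min_i\gamma_i$.
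\end{prop}
\begin{proof}
Replacing $\varphi$ by $\varphi/p$ changes $A$ and the error in (\ref{omega}) by constant factors, so we may assume that $p=1$. Let $0<\gamma<\min_i\gamma_i$. Fix an integer $L>d$, let $N\ge2^L$, and put $b:=N^{1/L}$. There are constants $A,C\ge1$ such that for every $t$ and $l\ge0$ we can choose $\varphi_{i,l}\in\cV(b^l,A)$ on $X_i$, with $\varphi_{i,0}=0$, satisfying
$$
\|K_i(t_i,\cdot)-L_{K_i}\varphi_{i,l}\|_{L^2_{\pi_i}}\le Cb^{-l\gamma/2}.
$$
Put $\psi_{i,l}:=\varphi_{i,l}-\varphi_{i,l-1}$ for $l\ge1$. Then $K_i(t_i,\cdot)=\sum_{l\ge1}L_{K_i}\psi_{i,l}$, and the $l$th term has norm at most $2Cb^{-(l-1)\gamma/2}$. Define
$$
\varphi:=\sum_{l_1+\cdots+l_d\le L}\psi_{1,l_1}\otimes\cdots\otimes\psi_{d,l_d}.
$$
There are at most $L^d$ terms, each in $\cV(N,(2A)^d)$. Hence $\varphi\in\cV(N,(2AL)^d)$. Multiplying the $d$ series, we find
$$
\|K(t,\cdot)-L_K\varphi\|_\rho\le(2C)^d\sum_{l>L}l^{d-1}b^{-(l-d)\gamma/2}\le C'N^{-(1-d/L)\gamma/2},
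$$
where $C'$ is independent of $t$ and $N$ because $b\ge2$. Thus $\gamma_K\ge(1-d/L)\gamma$, and $L$ is arbitrary.
\end{proof}

\begin{prop}\label{examples}
Let $X=[0,1]^d$ and let $\rho_X$ have a Lebesgue density bounded above and away from zero.
\begin{itemize}
\item[(a)] If $K(s,t)=\prod_iK_i(s_i,t_i)$, where each $K_i$ is the exponential kernel $e^{-|s-t|}$ or the Brownian bridge kernel $\min\{s,t\}-st$, then $\gamma_K\ge3$.
\item[(b)] If $K(s,t)=\int_0^\infty e^{-\|s-t\|_2^2/\sigma^2}d\pi(\sigma)$ for a probability measure $\pi$ on $(0,\infty)$, then $\gamma_K\ge1$. This class includes the Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels.
\end{itemize}
\end{prop}
\begin{proof}
By Proposition \ref{tensor} we may assume that $\rho_X$ is the Lebesgue measure, and in (a) that $d=1$. Let $Q\subseteq X$ be a cube of side $h:=N^{-1/d}$ containing $t$. Let $\varphi$ vanish outside $Q$, and on $Q$ let it be the polynomial of degree at most $d$ such that $\int_QP\varphi=P(t)$ for all polynomials $P$ of degree at most $d$. By scaling, $\varphi\in\cV(N,A)$ with $A$ depending only on $d$.

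In (a), $K(\cdot,x)$ is $1$-Lipschitz, and its second derivative on $Q$ is bounded by $1$ if $x\notin Q$. Hence $|K(t,x)-L_K\varphi(x)|$ is $O(h)$ for $x\in Q$ and $O(h^2)$ for $x\notin Q$. This gives $\omega(N,A)^2=O(N^{-3})$.

In (b), consider $s\mapsto e^{-\|s-\cdot\|_2^2/\sigma^2}$ as a map into $L^2(\bR^d)$. Its values have norm $O(\sigma^{d/2})$, and its derivatives of order $d$ have norm $O(\sigma^{-d/2})$. By Taylor's formula, the error for this kernel is at most $C\min\{\sigma^{d/2},h^d\sigma^{-d/2}\}\le CN^{-1/2}$. Since $\varphi$ and $C$ do not depend on $\sigma$, we may integrate against $\pi$.
\end{proof}

We remark that a continuous positive-definite kernel can have index zero. Take the uniform measure on $\{-1,1\}^\bN$ and $K(s,t):=\frac12\sum_ll^{-2}s_lt_l$. Let $N\ge2$, $\varphi\in\cV(N,A)$ and $\hat\varphi_l:=\int\varphi(s)s_l\,d\rho_X(s)$. For $S(s)=\sum_la_ls_l$ with $\sum_la_l^2=1$, and $v:=\sqrt{2\log N}$, Hoeffding's inequality gives
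$$
\int\varphi S\,d\rho_X\le Av+AN\int(|S|-v)_+d\rho_X\le CAv.
$$
Thus $\sum_l\hat\varphi_l^2=O(\log N)$, and $|\hat\varphi_l|\le1/2$ for some $l=O(\log N)$. It follows that $\omega(N,A)\ge c_A(\log N)^{-2}$.

\section{Error Analysis of the $\ell^1$-Regularization}

We now combine Theorem \ref{representer} with an estimate of the sampling error. Fix $K$, $\rho_X$ and $M\ge2$, and let $m\ge3$. Throughout the section, $\rho$ ranges over the probability measures with marginal $\rho_X$ such that $|y|\le M$ almost surely and $f_\rho\in\cU$. Any problem with bounded outputs and $f_\rho\in\cB$ takes this form after the outputs are rescaled. This includes the assumption $f_\rho\in{\rm ran}(L_K^s)$, $s\ge1$, of \cite{SZ}.

The minimax risk and the minimax exponent are
$$
\cR_m:=\inf_{\hat f}\sup_\rho\bE\|\hat f-f_\rho\|_\rho^2,\qquad\theta_K:=\sup\{\theta\in[0,1]:\cR_m=O(m^{-\theta})\},
$$
where the infimum is over all estimators. For a bounded set $F$ in a Hilbert space, its Kolmogorov width is $w_n(F):=\inf_{\dim E\le n}\sup_{f\in F}{\rm dist}(f,E)$. We write $w_n$ for $w_n(\cU)$ in $L^2_{\rho_X}$. By convexity, it is also the width of $\{K(t,\cdot):t\in X\}$. The sampling error will be measured by
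$$
\Phi_m:=\min_{n\ge1}\Bigl\{\frac nm+w_n\sqrt{\frac{\log m}m}\Bigr\}+\frac{\log^2m}m .
$$

Widths can be read off from Gram matrices. For $v=(v_1,\ldots,v_{2n})$, let $\tau(v)$ be the sum of the $n$ smallest eigenvalues of the Gram matrix of $v$.

\begin{lem}\label{gram}
For every bounded set $F$ in a Hilbert space and every $n\ge1$,
$$
\frac n2w_{2n}(F)^2\le\sup_{v\in F^{2n}}\tau(v)\le2nw_n(F)^2 .
$$
\end{lem}
\begin{proof}
By the Eckart--Young theorem, $\tau(v)\le\sum_i{\rm dist}(v_i,E)^2$ whenever $\dim E\le n$. This gives the upper bound. For the lower bound, let $0<w<w_{2n}(F)$. Choose $v\in F^{2n}$ whose parallelepiped has volume at least $w/w_{2n}(F)$ times the supremum of such volumes, which is positive. Each $v_i$ is at distance at least $w$ from the span of the others, since otherwise replacing $v_i$ would give a volume above the supremum. So the diagonal entries of the inverse Gram matrix are at most $w^{-2}$, and the reciprocals of the eigenvalues sum to at most $2n/w^2$. By the Cauchy--Schwarz inequality, $\tau(v)\ge n^2/(2n/w^2)=nw^2/2$.
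\end{proof}

\begin{lem}\label{minimax}
There is an absolute constant $C$ such that
$$
\min_{n\ge1}\Bigl\{\frac nm+\frac{w_n}{\sqrt m}\Bigr\}\le C\Bigl(\cR_m+\frac1m\Bigr),\qquad\Phi_m\le C\Bigl(\cR_m\sqrt{\log m}+\frac{\log^2m}m\Bigr).
$$
\end{lem}
\begin{proof}
Suppose that $w_{2n}>0$, and choose $v\in\cU^{2n}$ with $\tau(v)\ge nw_{2n}^2/4$. The $n$ largest eigenvalues of its Gram matrix are at least $w_{2n}^2/4$. Hence there are orthonormal functions $e_1,\ldots,e_n$ such that each $f$ in their span is a combination of the $v_i$ with coefficients of $\ell^1$ norm at most $\sqrt{8n}\|f\|_\rho/w_{2n}$. With $a:=\min\{w_{2n}/(3n),1/(2\sqrt m)\}$, all the functions $f_\sigma:=a\sum_i\sigma_ie_i$, $\sigma\in\{-1,1\}^n$, belong to $\cU$.

Let $y\in\{-2,2\}$ have conditional mean $f_\sigma(x)$. Since $|f_\sigma|\le1$, the Kullback--Leibler divergence between the laws of the sample for $\sigma$ and $\sigma'$ is at most $\frac m3\|f_\sigma-f_{\sigma'}\|_\rho^2$. This is at most $1/3$ when $\sigma$ and $\sigma'$ differ in one coordinate. Assouad's lemma \cite[Theorem 2.12]{Tsybakov} says that every estimator of $\sigma$ then has worst-case expected Hamming loss at least a constant times $n$. Therefore
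$$
\cR_m\ge c_0\min\{n/m,\ w_{2n}^2/n\}\quad\mbox{for all }n\ge1,
$$
with an absolute constant $c_0>0$. Let $n$ be the least integer exceeding $m\cR_m/c_0$. Then $w_{2n}^2/n\le n/m$, so $w_{2n}/\sqrt m\le n/m\le\cR_m/c_0+1/m$. Both assertions follow.
\end{proof}

\begin{lem}\label{samplingerror}
For each $R\ge1$ there is $C_1$, depending only on $R$ and $M$, such that with confidence $1-6m^{-3}$, every $f=K^\bx(\cdot)\vc$ with $\|\vc\|_1\le R$ satisfies
\begin{equation}\label{twosided}
\tfrac16\|f-f_\rho\|_\rho^2-C_1\Phi_m\le\cE_\bz(f)-\cE_\bz(f_\rho)\le5\|f-f_\rho\|_\rho^2+C_1\Phi_m .
\end{equation}
\end{lem}
\begin{proof}
Constants below depend only on $R$ and $M$. Let $n$ attain the minimum in $\Phi_m$, and let $\bx'=(x_{m+1},\ldots,x_{2m})$ be an independent copy of $\bx$. Put $\|h\|_\bx^2:=\frac1m\sum_{j=1}^mh(x_j)^2$, and define $\|h\|_{\bx'}$ likewise. Let $F:=\{f_\rho\}\cup\{K(x_j,\cdot):j\in\bN_{2m}\}$, and let $H$ be $R+1$ times the absolutely convex hull of $F$. It contains all the differences $f-f_\rho$ in question.

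We first bound the width $\hat w$ of order $2n$ of $F$ in $\|\cdot\|_\bx$. Fix one of the $(2m+1)^{2n}$ choices of indices for $v\in F^{2n}$, and condition on the at most $2n$ points involved. Let $Q$ be the orthogonal projection of $\bR^{2n}$ onto the span of eigenvectors for the $n$ smallest eigenvalues of the Gram matrix of $v$ in $L^2_{\rho_X}$. The empirical value $\hat\tau(v)$ is at most $\frac1m\sum_{j=1}^m\|Qv(x_j)\|_2^2$. The terms lie in $[0,2n]$. Apart from at most $2n$ of them, they are independent with mean $\tau(v)\le2nw_n^2$.

For independent $Y_j\in[0,1]$, the bound $\bE e^{Y_j}\le e^{2\bE Y_j}$ gives $\bP(\sum Y_j>2\sum\bE Y_j+u)\le e^{-u}$. Take $u:=2n\log(2m+1)+4\log m$. On an event $G$ of probability at least $1-m^{-4}$, we get $\hat\tau(v)\le4nw_n^2+2n(u+2n)/m$ for all $v$. By Lemma \ref{gram}, $\hat w^2\le C(w_n^2+n\log m/m)$ on $G$. As $\sqrt n\log m\le n+\log^2m$,
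\begin{equation}\label{empiricalwidth}
\hat w\sqrt{(\log m)/m}\le C\Phi_m\quad\mbox{on }G.
\end{equation}

Next, fix inputs in $G$ and let $\xi_j$ be independent centered variables with $|\xi_j|\le2M$. Identify functions with their values on $\bx$. Let $P$ be the orthogonal projection onto a subspace of dimension at most $2n$ that attains $\hat w$. For $h\in H$,
$$
|\langle\xi,h\rangle_\bx|\le\|P\xi\|_\bx\|h\|_\bx+(R+1)\max_{g\in F}|\langle\xi,g-Pg\rangle_\bx| .
$$
Apply Hoeffding's inequality to a $\frac12$-net of at most $5^{2n}$ points in the unit sphere of the subspace, and to the $2m+1$ residuals $g-Pg$. By (\ref{empiricalwidth}), for each $s\ge1$ we have with probability at least $1-m^{-s}$ that
\begin{equation}\label{linearprocess}
|\langle\xi,h\rangle_\bx|\le C\sqrt s\,\bigl(\|h\|_\bx\sqrt{\Phi_m}+\Phi_m\bigr)\quad\mbox{for all }h\in H.
\end{equation}
For $\xi_j:=y_j-f_\rho(x_j)$ and $h:=f-f_\rho$ we have $\cE_\bz(f)-\cE_\bz(f_\rho)=\|h\|_\bx^2-2\langle\xi,h\rangle_\bx$. Taking $s=4$, we obtain with confidence $1-2m^{-4}$ that
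\begin{equation}\label{empiricalnorm}
\tfrac12\|h\|_\bx^2-C\Phi_m\le\cE_\bz(f)-\cE_\bz(f_\rho)\le\tfrac32\|h\|_\bx^2+C\Phi_m .
\end{equation}

It remains to compare $\|h\|_\bx$ with $\|h\|_\rho$. Put
$$
Z:=\sup_{h\in H}\Bigl\{\bigl|\|h\|_\bx^2-\|h\|_{\bx'}^2\bigr|-\tfrac12\|h\|_\bx^2-\tfrac12\|h\|_{\bx'}^2\Bigr\}\in[0,(R+1)^2].
$$
Exchanging $x_j$ and $x_{m+j}$ leaves $H$ unchanged. Hence, with independent random signs $\sigma_j$, we have $\bP(Z>r^2)\le2\bP(Z_1>r^2/2)$ for all $r>0$, where
$$
Z_1:=\sup_{h\in H}\bigl\{|\langle\sigma,h^2\rangle_\bx|-\tfrac12\|h\|_\bx^2\bigr\}.
$$
Let $W$ and $S$ be the suprema of $|\langle\sigma,h^2\rangle_\bx|$ and $|\langle\sigma,h\rangle_\bx|$ over $h\in H$ with $\|h\|_\bx\le r$. If $W\le r^2/2$ then $Z_1\le r^2/2$, because any $h\in H$ of larger norm can be scaled to norm $r$ within $H$.

Fix inputs in $G$ and put $p:=\log m$. The contraction principle \cite[Theorem 4.12]{LT} states that applying a $1$-Lipschitz function vanishing at $0$ to each coordinate multiplies the $L^p$ norm of such a supremum by at most $2$. Integrating the tail bound (\ref{linearprocess}), we get
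$$
(\bE_\sigma W^p)^{1/p}\le4(R+1)(\bE_\sigma S^p)^{1/p}\le C(r\sqrt{\Phi_m}+\Phi_m).
$$
Let $r^2$ be so large a multiple of $\Phi_m$ that the right side is at most $e^{-4}r^2/2$. By Markov's inequality, $W>r^2/2$ has conditional probability at most $m^{-4}$. Thus $\bP(Z>r^2)\le4m^{-4}$.

With confidence $1-4m^{-3}$ we therefore have $\bP(Z>r^2\,|\,\bx)\le1/m$, and so $\bE(Z|\bx)\le C\Phi_m$. By the definition of $Z$, each of $\|h\|_\bx^2$ and $\|h\|_{\bx'}^2$ is at most three times the other plus $2Z$. The function $h=f-f_\rho$ does not depend on $\bx'$. Averaging over $\bx'$ gives
$$
\|h\|_\rho^2\le3\|h\|_\bx^2+C\Phi_m,\qquad\|h\|_\bx^2\le3\|h\|_\rho^2+C\Phi_m .
$$
Together with (\ref{empiricalnorm}), this proves (\ref{twosided}).
\end{proof}

The two errors combine into a bound whose constants do not depend on $X$, $K$ or $\rho_X$.

\begin{thm}\label{rate}
Let $A\ge1$ and $\delta\in(0,1)$. There are $C_2,C_3,\Lambda,m_0$, depending only on $A,\delta,M$, with the following property. If $m\ge m_0$ and
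$$
\lambda\ge C_2\bigl(\Phi_m+\omega(m^{1-\delta},A)^2\bigr),
$$
then with confidence $1-7m^{-3}$, every minimizer of (\ref{scheme}) satisfies
$$
\|\vc_{\bz,\lambda}\|_1\le2\Lambda\qquad\mbox{and}\qquad\cE(f_{\bz,\lambda})-\cE(f_\rho)\le12\Lambda\lambda .
$$
Moreover, $\bE\|f_{\bz,\lambda}-f_\rho\|_\rho^2\le C_3\lambda$.
\end{thm}
\begin{proof}
Write $\omega:=\omega(m^{1-\delta},A)$. Apply Theorem \ref{representer} with $q=3$ and Lemma \ref{samplingerror} with $R=2\Lambda$. With the stated confidence, (\ref{twosided}) holds and there is $\vc_0$ with $\|\vc_0\|_1\le\Lambda$ and $\|K^\bx(\cdot)\vc_0-f_\rho\|_\rho\le\Lambda\omega$. Choose $C_2\ge1$ so that $\Lambda\lambda>5\Lambda^2\omega^2+2C_1\Phi_m$. The convex function $J(\vc):=\cE_\bz(K^\bx(\cdot)\vc)-\cE_\bz(f_\rho)+\lambda\|\vc\|_1$ then satisfies
$$
J(\vc_0)\le5\Lambda^2\omega^2+C_1\Phi_m+\Lambda\lambda<2\Lambda\lambda-C_1\Phi_m\le J(\vc)\quad\mbox{whenever }\|\vc\|_1=2\Lambda.
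$$
By convexity, every minimizer has norm less than $2\Lambda$. So (\ref{twosided}) applies to it, and
$$
\tfrac16\|f_{\bz,\lambda}-f_\rho\|_\rho^2\le J(\vc_0)+C_1\Phi_m\le2\Lambda\lambda.
$$
For any sample, comparison with $\vc=0$ gives $\|\vc_{\bz,\lambda}\|_1\le M^2/\lambda\le M^2m$. The exceptional event thus contributes $O(1/m)=O(\lambda)$ to the expectation.
\end{proof}

Call an estimator {\it stable} if it has the form $K^\bx(\cdot)\vc(\bz)$ and $\sup_\rho\bP(\|\vc(\bz)\|_1>\Lambda)=O(1/m)$ for some constant $\Lambda\ge1$. Its {\it risk} is the supremum over $\rho$ of its expected excess error. We can now identify the best exponent of stable estimators.

\begin{thm}\label{main}
Let $K$ be any Borel kernel with $|K|\le1$, let $\rho_X$ be any Borel probability measure, and put $\theta^*:=\min\{\theta_K,\gamma_K\}$.
\begin{itemize}
\item[(a)] If $0<\theta<\theta^*$, then the scheme (\ref{scheme}) with $\lambda=m^{-\theta}$ is stable and has risk $O(m^{-\theta})$.
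\item[(b)] If $\theta^*<\theta\le1$, then no stable estimator has risk $O(m^{-\theta})$.
\item[(c)] Suppose that $\gamma_K>1$, or that $m^{-\gamma}=O(\cR_m)$ for some $\gamma<\gamma_K$. Then, for a suitable $\lambda$, the scheme has risk $O(\cR_m\sqrt{\log m}+m^{-1}\log^2m)$.
\end{itemize}
\end{thm}
\begin{proof}
For each $\gamma<\gamma_K$ we can choose $A$ and $\delta$ so that $\omega(m^{1-\delta},A)^2=o(m^{-\gamma})$. Assertions (a) and (c) therefore follow from Theorem \ref{rate} and Lemma \ref{minimax}.

For (b), suppose that a stable estimator has risk $O(m^{-\theta})$ with $\theta\le1$. Then $\theta\le\theta_K$ by definition. Taking $f_\rho=K(t,\cdot)$, we find that uniformly in $t$,
$$
\bE\min_{\|\vc\|_1\le\Lambda}\|K(t,\cdot)-K^\bx(\cdot)\vc\|_\rho^2\le O(m^{-\theta})+\bP(\|\vc(\bz)\|_1>\Lambda)=O(m^{-\theta}).
$$
Lemma \ref{averaging} gives $\theta\le\gamma_K$.
\end{proof}

To obtain explicit rates we need two more facts about widths. The first shows that $\omega$ also controls the sampling error, so no covering condition is required. The second is a form of the limitation of linear methods found by Donoho and Johnstone \cite{DJ}. An estimator is {\it linear} if it equals $\sum_jy_j\psi_j$ with $\psi_j\in L^2_{\rho_X}$ depending only on $\bx$. A regularization network with any prescribed kernel and parameter is linear.

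\begin{lem}\label{widths}
If $n\ge8A^2N$, then $w_n\le2\omega(N,A)$. Every linear estimator has risk at least $\frac18\min_{n\ge0}\{n/m+w_n^2\}$.
\end{lem}
\begin{proof}
By the singular value decomposition, for each $s>0$ a Hilbert--Schmidt operator $T$ splits as $T_1+T_2$ with ${\rm rank}\,T_1\le\|T\|_{HS}^2/s^2$ and $\|T_2\|\le s$.

Take $V$ as in (\ref{selection}) and put $B:=A^2N$. Define $T\varphi:=\int V(t,\cdot)\varphi(t)d\rho_X(t)$ and $D:=L_K(I-T)$. Then $\|T\|_{HS}^2\le B$ and $\|D\|_{HS}\le\varepsilon$. Split $T$ with $s=1/2$ and $D$ with $s=\varepsilon/(2\sqrt B)$. We get
$$
L_K=(L_KT_1+D_1)(I-T_2)^{-1}+D_2(I-T_2)^{-1}.
$$
The first operator has rank at most $8B$, and the second has norm at most $\varepsilon/\sqrt B$. Since $\|V(t,\cdot)\|_\rho\le\sqrt B$, each $K(t,\cdot)$ is within $2\varepsilon$ of the range of the first operator. This proves the first assertion.

Let a linear estimator have risk less than $r$. Taking for $y$ a random sign independent of $x$ shows that $\sum_j\bE\|\psi_j\|_\rho^2\le r$. The operator $f\mapsto\bE f(x_j)\psi_j$ has squared Hilbert--Schmidt norm at most $\bE\|\psi_j\|_\rho^2$. So $Sf:=\bE\sum_jf(x_j)\psi_j$ satisfies $\|S\|_{HS}^2\le mr$. By Jensen's inequality, $\|f-Sf\|_\rho^2\le r$ for $f\in\cU$. Split $S$ with $s=1/2$ and write
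$$
f=(I-S_2)^{-1}S_1f+(I-S_2)^{-1}(f-Sf).
$$
Then $w_n^2\le4r$ for $n:={\rm rank}\,S_1\le4mr$, and hence $n/m+w_n^2\le8r$.
\end{proof}

\begin{cor}\label{explicit}
The following statements hold for suitable choices of $\lambda$.
\begin{itemize}
\item[(a)] If $\gamma_K\ge1$, then $\theta_K\ge2/3$ and the scheme (\ref{scheme}) has risk $O(m^{-\theta})$ for every $\theta<\theta_K$. This applies to the kernels of Proposition \ref{examples}(b), and to all tensor products of kernels satisfying (\ref{lebesgue}), with $\rho_X$ as in Proposition \ref{tensor}.
\item[(b)] Under the assumptions of Proposition \ref{admissible}, the scheme has risk $O(m^{-2/3}(\log m)^{1/3})$, uniformly over all $\rho_X$.
\item[(c)] In the setting of Proposition \ref{examples}(a), which includes $e^{-\|s-t\|_1}$, the scheme has risk
$$
O\bigl(m^{-4/5}(\log m)^{(4d-3)/5}\bigr).
$$
For large $m$, every estimator has risk at least $cm^{-4/5}(\log m)^{(4d-4)/5}$, and every linear estimator has risk at least $cm^{-3/4}(\log m)^{d-1}$, where $c>0$ is a constant.
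\end{itemize}
\end{cor}
\begin{proof}
If $\omega(N,A)^2=O(N^{-\gamma})$, then $w_n^2=O(n^{-\gamma})$ by Lemma \ref{widths}. Taking $n\asymp(m\log m)^{1/(\gamma+2)}$ gives
$$
\Phi_m=O\bigl(m^{-\frac{\gamma+1}{\gamma+2}}(\log m)^{\frac1{\gamma+2}}\bigr).
$$
In (a) we may take $\gamma$ arbitrarily close to $1$. Theorem \ref{rate} then gives $\theta_K\ge2/3$, and Theorem \ref{main}(a) gives the rest. In (b) we take $\gamma=1$ and apply Theorem \ref{rate} with $\delta=1/3$.

For (c) we may compute widths with respect to the Lebesgue measure. The Brownian bridge kernel has eigenfunctions $\sin j\pi x$ and eigenvalues $(j\pi)^{-2}$. The exponential kernel has eigenfunctions $\cos(\zeta_jx-\alpha_j)$ and eigenvalues $2/(1+\zeta_j^2)$, where $\alpha_j=\arctan(1/\zeta_j)$ and $\zeta_j=(j-1)\pi+2\alpha_j>0$. In both cases the eigenvalues are of order $j^{-2}$ and the normalized eigenfunctions are uniformly bounded.

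The number of $j\in\bN^d$ with $j_1\cdots j_d\le T$ is of order $T(\log T)^{d-1}$. So the product kernel has eigenvalues $\lambda_n\asymp n^{-2}(\log n)^{2(d-1)}$ and uniformly bounded orthonormal eigenfunctions $e_n$. The expansion $K(t,\cdot)=\sum_l\lambda_le_l(t)e_l$ gives $w_n^2\le C\sum_{l>n}\lambda_l^2$. Averaging over $t$ and using the Eckart--Young theorem gives $w_n^2\ge\sum_{l>n}\lambda_l^2$. Hence
$$
w_n\asymp n^{-3/2}(\log n)^{2(d-1)} .
$$
Since $\gamma_K\ge3$, the term $\omega^2$ in Theorem \ref{rate} can be made $O(1/m)$. The three bounds follow by optimizing over $n$ in $\Phi_m$, Lemma \ref{minimax} and Lemma \ref{widths}, respectively.
\end{proof}

We close with two remarks on the scope of the results. The converse in Theorem \ref{main}(b) concerns bounded coefficient norms. When $\gamma_K<\theta_K$, a choice of $\lambda$ that lets the norm grow may give a better rate, and we do not determine that rate. Also, we have assumed throughout that $f_\rho\in\cB$, so the case $0<s<1$ of \cite{SZ} is not treated here.

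\end{document}
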